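# An Exact Schedulability Condition for Non-Preemptive SCED Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive a necessary and sufficient condition for guaranteeing unbounded service curves to envelope-constrained packet flows without preemption. Each flow is served in order, and the link has a fixed rate or a variable rate with a strict service curve. The condition is attained by a variant of Service Curve Earliest Deadline First (SCED) that measures deadlines in transmitted bits. No scheduler that is work-conserving or causal can do better. The condition is explicit when each flow may use all packet sizes up to its maximum. We also correct the blocking term of an earlier sufficient condition, and obtain exact conditions for ordinary SCED under two packet-level guarantees.

## I. Introduction

A SCED scheduler [2] converts the service curve of a flow into deadlines and serves the most urgent traffic first. Its schedulability condition tells which flows, with traffic envelopes $E_j$ and service curves $S_j$, can share a link. For preemptive service, or for unit-size packets in slotted time, exact conditions are known [1], [2]. Xu and Andersland [8] recently extended the slotted theory to general state-based guarantees.

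Less is known when packets cannot be interrupted. For a link with strict service curve $C$ and maximum packet size $\ell_{\max}$, Liebeherr [1, Theorem 1] states the sufficient condition

$$\sum_j E_j\otimes S_j(t)\le [C(t)-\ell_{\max}]^+ ,\qquad t\ge0. \tag{1}$$

He also shows that $\sum_jE_j\otimes S_j(t)\le ct$ is necessary at a link of fixed rate $c$, and leaves the gap open. Sufficient conditions with one deadline per packet appear in [3, Sec. 2.3.2] and [9]. Exact non-preemptive conditions are available for delay bounds, due to Liebeherr, Wrege and Ferrari [4] and to Georgiadis, Guérin and Parekh [5]. They are also available for real-time tasks with one deadline per job [6], [7].

A general service curve, however, gives different deadlines to the bits of one packet. To send an urgent first bit, the scheduler must commit to the whole packet, and every flow can force such a commitment in the same time interval. We will see that (1) is therefore not sufficient for three or more flows.

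In this paper, we determine the exact condition for unbounded service curves and in-order service within each flow. Suppose flow $j$ may use all packet sizes up to $\ell_j$, let $T_j$ be the latency of $S_j$, and take $E_j$ subadditive and $C$ superadditive. Define

$$W_j(y)=\sup_{\substack{t\ge 0,\ 0\le r\le \ell_j\\ C(t)+r<y}}\min\{E_j\otimes S_j(t)+r,\ E_j(t-T_j)\}. \tag{2}$$

A work-conserving or causal scheduler can guarantee the service curves if and only if, for all $y>0$,

$$\sum_jW_j(y)\le y\qquad\text{and}\qquad\sum_{j\ne k}W_j(y)\le[y-\ell_k]^+\ \text{ for every flow }k .$$

A single online scheduler succeeds whenever this holds. It takes past link service into account, and we show that a work-conserving scheduler cannot in general avoid doing so. We also find the smallest constant that can replace $\ell_{\max}$ in (1).

Our proofs borrow the busy-interval argument, and the scenario with one blocking packet, from the analysis of non-preemptive Earliest-Deadline-First (EDF) scheduling [4]–[7]. The max-plus deadlines come from [1], [10], and link-dependent clocks are familiar from fair queueing [11]. The new ingredients are the exact demand of a flow with a partly due packet, and a deadline rule that is optimal without knowledge of future link rates.

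Sec. II sets up the model, and Sec. III introduces the schedulers. Sec. IV proves the schedulability condition, which Sec. V evaluates for common service curves. Sec. VI treats guarantees for entire packets.

## II. Packet Flows and Variable-Rate Links

Let $\mathcal F_o$ be the set of left-continuous, non-decreasing functions $F:\mathbb R\to[0,\infty]$ that vanish for $t\le0$. This set is closed under the convolution $F\otimes G(t)=\inf_{0\le s\le t}\{F(s)+G(t-s)\}$ [10]. We write $[x]^+=\max\{x,0\}$. The function $\delta_T$ is zero for $t\le T$ and infinite for $t>T$.

**Flows:** Each flow $j\in\mathcal N=\{1,\dots,N\}$ is specified by:

- a set $\mathcal L_j\subseteq(0,\ell_j]$ of permitted packet sizes, with $\ell_j\in\mathcal L_j$;
- a subadditive envelope $E_j\in\mathcal F_o$, with $E_j(t)\ge\ell_j$ for $t>0$;
- a service curve $S_j\in\mathcal F_o$, with $S_j(t)\to\infty$ as $t\to\infty$.

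We speak of *variable sizes* if $\mathcal L_j=(0,\ell_j]$. The choice $E_j=\delta_0$ leaves the arrivals unconstrained. The *latency* of $S_j$ is $T_j=\sup\{t\mid S_j(t)=0\}$. Note that $S_j(T_j)=0$, and that

$$E_j\otimes S_j(t)\ge\min\{S_j(t),\ell_j\}>0\qquad\text{for }t>T_j. \tag{3}$$

We set $\ell_0=0$, and drop the flow index when discussing a single flow.

A *trace* is a finite sequence of packets with arrival times $0\le a_1\le\dots\le a_M$ and sizes $p_n\in\mathcal L$. Let $L_n=p_1+\dots+p_n$ and $L_0=0$. We call $L_M$ the *volume* of the trace. The arrival function is $A(t)=\sum_{a_n<t}p_n$. The trace *conforms* if $A(t+s)-A(t)\le E(s)$ for all $s,t\ge0$.

**Link:** Let $C\in\mathcal F_o$ be finite, superadditive, and not identically zero. A *capacity function* is a continuous function $\Gamma$ with

$$\Gamma(t)-\Gamma(s)\ge C(t-s),\qquad 0\le s\le t.$$

If the link is occupied throughout $[s,t]$, it sends $\Gamma(t)-\Gamma(s)$ bits. Thus $C$ is a strict service curve under work-conserving operation. Subadditivity of $E_j$ and superadditivity of $C$ are the usual normalizations, obtained by passing to closures [3].

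The continuous function $D_j(t)$ counts the bits of flow $j$ sent by time $t$, and $D=\sum_jD_j$. The completion time $f(P)$ of a packet $P$ is the first time at which all its bits have been sent.

**Schedulers:** A scheduler sends one packet at a time, without interruption, and preserves the order within each flow. It is *work-conserving* if it never leaves the link free while a packet waits. It is *causal* if its decisions up to time $s$ are determined by the arrivals and by $\Gamma$ on $[0,s]$. A work-conserving scheduler may know the future, and a causal scheduler may idle.

A scheduler *guarantees the service curves* if $D_j\ge A_j\otimes S_j$ for every flow, all conforming traces, and all capacity functions. A *fixed-rate link* is the variant where $C(t)=ct$ and only $\Gamma(t)=ct$ is admitted. Theorems 1 and 3 hold for this variant as well.

## III. Non-Preemptive SCED

A *position* of packet $n$ is a number $x\in(L_{n-1},L_n]$. Its *remainder* is $r(x)=L_n-x$. With $\gamma(z)=\inf\{t\mid S(t)\ge z\}$ for $z>0$, its *deadline* is

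$$d(x)=\max_{m\le n}\{a_m+\gamma(x-L_{m-1})\}. \tag{4}$$

This is the left-continuous version of the max-plus deadline in [1]. It is finite, non-decreasing in $x$, and at least $a_n$.

To relate deadlines to the service curve, observe that

$$A\otimes S(t)\ge x\iff L_{m-1}+S(t-a_m)\ge x\ \text{ for all }m\le n. \tag{5}$$

The left side forces $t>a_n$, and then implies the right side because $A(a_m)\le L_{m-1}$. Conversely, $A(s)\ge x$ for $s>a_n$. For $s\le a_n$, the first packet $m$ with $a_m\ge s$ gives $A(s)+S(t-s)\ge L_{m-1}+S(t-a_m)$.

By (5), $t>d(x)$ implies $A\otimes S(t)\ge x$, which in turn implies $t\ge d(x)$. Since departures are continuous, flow $j$ receives its service curve if and only if all its positions satisfy

$$D_j(t)\ge x\qquad\text{whenever }t>d(x). \tag{6}$$

**A counterexample to (1):** Take a link of fixed rate 1 and $N\ge3$ flows with $\ell_j=1$ and $S_j(t)=[t-1]^+/N$. Condition (1) holds for any envelopes. Let each flow send one unit packet at time 0. Under any scheduler, some flow $j$ receives no service until time $N-1$. For this flow,

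$$D_j(N-1)=0<\frac{N-2}{N}=A_j\otimes S_j(N-1).$$

Hence Theorem 1 of [1] does not hold as stated. In bounding the work done before a time $t$, Lemma 1 of [1] allows only one packet to contribute bits that are not yet due, whereas each flow can have such a packet. Condition (1) does remain sufficient for a weaker guarantee, as we show in Sec. VI.

**Tag schedulers:** A *busy period* is a maximal open interval with positive backlog. A packet belongs to the busy period in which it is sent. A *start time* is an instant at which a packet is handed to the link. Under work-conserving operation, the left endpoint of a busy period is its first start time.

A *tag scheduler* is a work-conserving scheduler that assigns each packet a tag on arrival and always selects a waiting packet with the smallest tag. Within a busy period, the tags of each flow must be non-decreasing. Ties are broken in any way that respects the order within flows.

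There are two obvious ways to obtain a tag for packet $n$ from (4). *First-bit SCED* uses $d(L_{n-1}^+)=\lim_{x\downarrow L_{n-1}}d(x)$, and *last-bit SCED* uses $d(L_n)$. Neither is optimal for (6), even at a fixed-rate link (see Sec. V).

We use a third rule. For a packet $P$, let $U(P)$ be the finite, non-empty set of start times of its busy period that are no later than its arrival. *Work-based SCED* assigns the tag

$$w(P)=\max_{u\in U(P)}\ \inf\bigl\{D(u)+C(t-u)+r(x)\ \big|\ x\text{ is a position of }P,\ t>d(x)\bigr\}. \tag{7}$$

Here $D(u)+C(t-u)$ is a bit count that a busy link is certain to reach by time $t$. After position $x$, the packet needs $r(x)$ more bits. So $w(P)$ is a completion deadline on the scale of transmitted bits.

The tag is known when $P$ arrives, so the scheduler is causal. To check that tags are non-decreasing, let $P'$ follow $P$ in the same flow and busy period. Then $U(P)\subseteq U(P')$. Moreover, any $t$ that exceeds a deadline of $P'$ also exceeds the deadline of the last position of $P$, whose remainder is zero. Hence $w(P)\le w(P')$.

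## IV. Schedulability Condition of Non-Preemptive SCED

### A. Preliminary Results

For $t\ge0$ and $0\le r\le\ell_j$, define the *demand* $G_j(t,r)$ as the supremum of the volumes of all conforming traces of flow $j$ whose last packet has a position $x$ with

$$d(x)<t\qquad\text{and}\qquad r(x)\le r .$$

The demand is zero if there is no such trace. It is non-decreasing in both arguments. For $y>0$, let

$$W_j(y)=\sup\{G_j(t,r)\mid t\ge0,\ 0\le r\le\ell_j,\ C(t)+r<y\}. \tag{8}$$

The first lemma shows that (8) agrees with (2) for variable sizes. Since packet arrivals generally cannot follow an envelope exactly, this requires a construction.

**Lemma 1.** *For every flow,*

$$G(t,r)\le\min\{E\otimes S(t)+r,\ E(t-T)\}. \tag{9}$$

*Equality holds if the flow has variable sizes.*

*Proof.* Consider a trace and a position $x$ as in the definition of $G(t,r)$. Since $A\le E$, we have $L_M-r\le x\le A\otimes S(t)\le E\otimes S(t)$. Taking $m=M$ in (5) gives $S(t-a_M)>0$, and so $a_M<t-T$. Therefore $L_M\le E(t-T)$, which proves (9).

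Now assume variable sizes, and let $V>0$ be smaller than the right side of (9). We construct a suitable trace of volume $V$. By left-continuity, there is a $t_0<t$ with

$$V<\min\{g+r,\ E(t_0-T)\},\qquad\text{where } g=E\otimes S(t_0).$$

Then $t_0>T$, and $g>0$ by (3). If $r=0$, set $x=V$. Otherwise, choose $x$ with $[V-r]^+<x<\min\{V,g\}$. In both cases,

$$0<x<g,\qquad 0\le V-x\le r,\qquad V-x<\ell .$$

Next, choose $\tau\in(0,t_0-T)$ and $\theta\in(0,1)$ such that $V<\theta E(\tau)$ and $x<\theta g$. Take an integer $M$ so large that $\eta=x/M$ satisfies

$$\eta\le\min\{(1-\theta)\ell,\ \ \theta g-x,\ \ \ell-(V-x),\ \ S(t_0-\tau)\}.$$

The trace consists of $M-1$ packets of size $\eta$, followed by one packet of size $V-x+\eta\le\ell$. Its arrival times are $a_m=\inf\{s\mid\theta E(s)\ge L_m\}$. They lie in $[0,\tau]$ and satisfy

$$\theta E(a_m)\le L_m\le\theta E(s)\qquad\text{for all }s>a_m .$$

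To verify conformance, suppose that packets $m,\dots,n$ arrive in an interval $[v,v+s)$. Then $a_m+s>a_n$. If $m=n$, their volume is at most $\ell\le E(s)$. If $m<n$, subadditivity gives

$$L_n-L_{m-1}\le\eta+\theta E(a_m+s)-\theta E(a_m)\le(1-\theta)\ell+\theta E(s)\le E(s).$$

It remains to bound the deadline of $x$, which lies in the last packet. For $m<M$,

$$L_{m-1}+S(t_0-a_m)\ge\theta E(a_m)-\eta+S(t_0-a_m)\ge\theta g-\eta\ge x .$$

For $m=M$, we have $L_{M-1}+S(t_0-a_M)\ge x-\eta+S(t_0-\tau)\ge x$. Thus $d(x)\le t_0<t$, and $G(t,r)\ge V$. ∎

Next we consider the transmissions that precede a packet $P$ of flow $i$ under a tag scheduler. Let $u$ be a start time of its busy period, let $x$ be a position of $P$, and let $t\ge u$. Then

$$D_i(t)<x\quad\Longrightarrow\quad D(f(P))>D(u)+C(t-u)+r(x). \tag{10}$$

Indeed, the link is backlogged during $(u,t]$, and more than $r(x)$ bits of flow $i$ are sent between $t$ and $f(P)$. Our sufficiency proofs use the link capacity only through (10), which needs only the strict service curve property. The next lemma bounds $D(f(P))$ from above.

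**Lemma 2.** *For every packet $P$ of a tag scheduler, there are a start time $u$ of its busy period, an index $k\in\{0\}\cup\mathcal N$, and a set $J\subseteq\mathcal N\setminus\{k\}$, with a packet $Q_j$ of flow $j$ and a number $V_j>0$ for each $j\in J$, such that:*

*(a) $P$ is one of the $Q_j$. Each $Q_j$ has $u\in U(Q_j)$ and a tag no larger than that of $P$.*

*(b) $D(f(P))-D(u)\le\ell_k+\sum_{j\in J}V_j$.*

*(c) $V_j\le G_j(t-u,r(x))$ for every position $x$ of $Q_j$ and every $t>d(x)$.*

*Proof.* Take the longest run of consecutively transmitted packets of the busy period that ends with $P$ and contains no tag larger than that of $P$. Let $J$ be the set of flows in the run. Let $V_j$ be the volume, and $Q_j$ the last packet, of flow $j$ in the run.

If the run opens the busy period, let $u$ be its first start time and set $k=0$. Otherwise, it is immediately preceded by a packet $B$ whose tag is larger than that of $P$. In this case, let $u$ be the start time of $B$, and let $k$ be its flow. No packet of the run was waiting when $B$ was selected. Also, none belongs to flow $k$, since the tags of that flow do not decrease.

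In both cases, all packets of the run arrive at or after $u$. This proves (a) and (b).

The packets of flow $j$ in the run are consecutive in that flow. After subtracting $u$ from their arrival times, they form a conforming trace of volume $V_j$. Discarding the earlier packets only removes terms from the maximum in (4). In the new trace, the position corresponding to $x$ therefore has deadline at most $d(x)-u<t-u$, and its remainder is unchanged. This proves (c). ∎

The last lemma provides the scenario for the necessity proofs. A packet of flow $k$ takes the link, the link slows down, and the other flows release their traffic.

**Lemma 3.** *Consider a work-conserving or causal scheduler that always completes each packet by the deadline of its last position. Let $k\in\{0\}\cup\mathcal N$ and $\emptyset\ne J\subseteq\mathcal N\setminus\{k\}$. For each $j\in J$, take a conforming trace of volume $V_j$, a position $x_j$ of its last packet, and a time $t_j>d(x_j)$.*

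*Then there are a scenario containing a time shift of these traces, a flow $i\in J$, and a time $t^*$ after the shifted deadline of $x_i$, with the following property. If a positive part of the last packet of flow $i$ has been sent by $t^*$, then*

$$\ell_k+\sum_{j\in J\setminus\{i\}}V_j+D_i(t^*)\le C(t_i). \tag{11}$$

*Proof.* Choose $\varepsilon>0$ with $d(x_j)+2\varepsilon<t_j$ for all $j\in J$. Let $h=\gamma_k(\ell_k)$ if $k\ne0$, and $h=0$ otherwise. Set $H=h+\max_jt_j$.

We first construct capacity functions. For $t\ge0$, let

$$\Phi(t)=\frac1\varepsilon\int_0^\varepsilon\bigl(C(t+v)-C(v)\bigr)\,dv .$$

This function is continuous, with $\Phi(0)=0$ and $\Phi(t)\le C(t+\varepsilon)$. Superadditivity gives $\Phi(t)-\Phi(t')\ge C(t-t')$ for $t'\le t$. On $[0,H+1]$, $\Phi$ is Lipschitz with constant $K=C(H+1+\varepsilon)/\varepsilon$. For $0\le s\le H$, define

$$\Gamma_s(t)=K\min\{t,s\}+\Phi([t-s]^+)+[t-H]^+\,\Phi(t).$$

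All three terms are non-decreasing. The increase of $\Gamma_s$ over $[t',t]$ is at least $C(t-t')$, as three cases show:

- If $t'\ge s$, the second term suffices.
- If $t'<s$ and $t\le H+1$, the Lipschitz bound shows that the first two terms together increase by at least $\Phi(t-t')$.
- If $t'<s$ and $t>H+1$, the third term increases by at least $\Phi(t)$.

So $\Gamma_s$ is a capacity function. It agrees with $\Gamma_H$ on $[0,s]$, and

$$\Gamma_s(t)-\Gamma_s(s)\le C(t-s+\varepsilon),\qquad s\le t\le H. \tag{12}$$

For a fixed-rate link, we use $\Gamma_s(t)=ct$ instead, which has the same properties.

If $k\ne0$, let flow $k$ send a single packet of size $\ell_k$ at time 0. If $k=0$, or if the scheduler is work-conserving, set $s=0$. Otherwise, run the scheduler on this packet alone with capacity $\Gamma_H$, and let $s$ be the start time of the packet. By hypothesis, $s\le h$.

Now use the capacity function $\Gamma_s$, and add the traces of the flows in $J$, shifted by $s+\varepsilon$. By work conservation or by causality, the packet of flow $k$, if any, starts at time $s$.

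Let $i\in J$ be the flow whose last packet is sent last, and set $t^*=s+t_i-\varepsilon$. This time lies in $[s,H]$ and exceeds the shifted deadline $s+\varepsilon+d(x_i)$. If a positive part of that packet has been sent by $t^*$, then all other packets were sent during $[s,t^*]$. Hence (11) follows from (12). ∎

### B. Main Result

**Theorem 1.** *For the flows and link of Sec. II, the following are equivalent.*

*(i) For all $y>0$ and all $k\in\{0\}\cup\mathcal N$,*

$$\sum_{j\in\mathcal N\setminus\{k\}}W_j(y)\le[y-\ell_k]^+ . \tag{13}$$

*(ii) Work-based SCED guarantees the service curves $\{S_j\}_{j\in\mathcal N}$.*

*(iii) Some work-conserving or causal scheduler guarantees these service curves.*

*Here $W_j$ is defined by (8). For a flow with variable sizes, it is given explicitly by (2).*

The inequality for $k=0$ limits the total demand. The inequality for $k\in\mathcal N$ accounts for blocking by flow $k$.

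The restriction in (iii) cannot be removed. At a link of fixed rate 1, consider two flows that each send at most one packet, of size 1, with $S_1=\delta_1$ and $S_2=\delta_3$. Then (13) fails for $k=2$ and $1<y<2$. Yet a scheduler that both knows the future and idles can serve flow 1 on arrival, and always finds a free unit interval for flow 2.

*Proof.* (i) ⇒ (ii). We first show that every packet $P$ satisfies

$$D(f(P))\le w(P). \tag{14}$$

Apply Lemma 2, and take any $y>w(P)-D(u)\ge0$. For $j\in J$, part (a) gives $u\in U(Q_j)$ and $w(Q_j)<D(u)+y$. By (7), there are a position $x$ of $Q_j$ and a time $t>d(x)$ with $C(t-u)+r(x)<y$. Part (c) now yields $V_j\le W_j(y)$. With (13), we obtain

$$0<\sum_{j\in J}V_j\le[y-\ell_k]^+ .$$

Hence $\ell_k+\sum_{j\in J}V_j\le y$, and part (b) gives $D(f(P))\le D(u)+y$. Letting $y$ decrease to $w(P)-D(u)$ proves (14).

Suppose now that (6) fails for a position $x$ of $P$ and a time $t>d(x)$. Every $u\in U(P)$ precedes $t$. By (10), for each such $u$, the infimum in (7) is smaller than $D(f(P))$. Since $U(P)$ is finite, $w(P)<D(f(P))$. This contradicts (14).

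(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Suppose that (13) fails for some $y$ and $k$. Then $J=\{j\ne k\mid W_j(y)>0\}$ is not empty. By (8), for each $j\in J$ we can choose a conforming trace of volume $V_j$, a position $x_j$ of its last packet, and a time $t_j>d(x_j)$, such that

$$C(t_j)+V_j-x_j<y\qquad\text{and}\qquad\ell_k+\sum_{j\in J}V_j>y .$$

By (6), the scheduler satisfies the hypothesis of Lemma 3, and $D_i(t^*)\ge x_i$ in the resulting scenario. Therefore (11) applies and gives

$$\ell_k+\sum_{j\in J}V_j\le C(t_i)+V_i-x_i<y,$$

a contradiction. ∎

We can now give the correct blocking term for a condition of the form (1).

**Corollary 1.** *Let $\beta=\sum_j\ell_j-\min_j\ell_j$. First-bit SCED and work-based SCED both guarantee the service curves if*

$$\sum_{j\in\mathcal N}E_j\otimes S_j(t)\le[C(t)-\beta]^+,\qquad t\ge0. \tag{15}$$

*For any $\ell_1,\dots,\ell_N$ and $0\le\beta'<\beta$, there is an instance at a fixed-rate link that satisfies (15) with $\beta'$ in place of $\beta$, and whose service curves no non-preemptive scheduler can guarantee.*

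For $N\le2$ we have $\beta\le\ell_{\max}$, so (1) is sufficient in that case. For equal maximum packet sizes, $\beta=(N-1)\ell_{\max}$.

*Proof.* Suppose that first-bit SCED violates (6) at a time $t>d(x)$, where $x$ is a position of a packet $P$ of flow $i$. Apply Lemma 2 and set $\tau=t-u$. Every $Q_j$ has a tag smaller than $t$, and hence a position with deadline before $t$. Lemmas 1 and 2(c) give

$$V_i\le E_i\otimes S_i(\tau)+r(x),\qquad V_j\le E_j\otimes S_j(\tau)+\ell_j\quad(j\in J\setminus\{i\}).$$

They also give $0<V_i\le E_i(\tau-T_i)$, so that $\tau>T_i$. By (3), the left side of (15) is positive at $\tau$, and is therefore at most $C(\tau)-\beta$. Since $k\notin J$, Lemma 2(b) yields

$$D(f(P))-D(u)\le C(\tau)-\beta+\sum_{j\ne i}\ell_j+r(x)\le C(\tau)+r(x).$$

This contradicts (10). The claim for work-based SCED then follows from Theorem 1.

For the second assertion, let $\ell_1$ be the smallest of the $\ell_j$. Take a link of rate 1, with $E_j=\delta_0$ and $S_j(t)=R_j[t-\beta']^+$, where the $R_j$ are positive and sum to 1. At time 0, each flow $j\ne1$ sends one packet of size $\ell_j$, and flow 1 sends at least $\ell_{\max}$ bits.

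Each packet of a flow $j\ne1$ must start by time $\beta'$, and is then complete by time $\beta'+\ell_{\max}$. By that time, flow 1 must receive $R_1\ell_{\max}$ bits. This requires $\beta+R_1\ell_{\max}\le\beta'+\ell_{\max}$, which fails when $R_1$ is close to 1. ∎

Ordinary SCED ranks packets by their arrivals alone, whereas (7) also involves past link service. The next theorem shows that this dependence is needed.

**Theorem 2.** *There is an instance that satisfies (13), with conforming traces and two capacity functions, for which the following holds. Two of the packets arrive simultaneously, and every work-conserving scheduler that guarantees the service curves sends them in opposite orders under the two capacity functions.*

Consequently, no work-conserving scheduler that follows a priority order computed from the arrivals alone can replace work-based SCED in Theorem 1.

*Proof.* Take four flows with fixed packet sizes $(\ell_1,\dots,\ell_4)=(8,4,8,8)$ and envelopes $E_j(t)=\ell_j\lceil t/16\rceil$. For $t\ge0$, let

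$$S_1(t)=[t-12]^+,\quad S_2(t)=[t-14]^+,\quad S_3=\delta_{44},\quad S_4=\delta_{28},\quad C(t)=\max\{t,\,4t-84\}.$$

Packet $n$ of a flow arrives no earlier than $16(n-1)$. For any of its positions, $C(d(x))+r(x)$ is therefore at least $C(16(n-1)+T_j)$. For flows 1 and 2, we may add $\ell_j$ to this bound, since the slope of $C$ is at least 1. The resulting bounds are:

| Flow | Bounds for packets $1,2,\dots$ |
|---|---|
| 1 | 20, 36, 100, 164, … |
| 2 | 18, 40, 104, 168, … |
| 3 | 92, 156, … |
| 4 | 28, 92, 156, … |

Each row continues in steps of 64, and $W_j(y)$ is at most $\ell_j$ times the number of entries of row $j$ below $y$. Just after $y=18,20,28,36,40,92,100,104$, the total is $4,12,20,28,32,48,56,60$, respectively. From then on, it grows by 28 in each step of 64. Hence $\sum_jW_j(y)\le[y-8]^+$, which implies (13).

Let flow 3 send packets at times 0 and 16, flows 1 and 2 at times 0.5 and 16.5, and flow 4 at time 0.5. Denote the second packets of flows 1 and 2 by $P$ and $Q$. Then $P$ must start by time 28.5, and $Q$ must start by time 30.5. The packet of flow 4 must be complete by time 28.5.

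First let $\Gamma=C$, so that at most 30 bits are sent by time 28.5. The first packet of flow 3 starts at time 0. If $Q$ precedes $P$, then at least 24 bits of flows 1, 2 and 3 precede $P$. Either $P$ waits for at least 32 bits, or the packet of flow 4 is complete only after at least 40 bits. Both are too late, so $P$ must precede $Q$.

Next let $\Gamma(t)=4\min\{t,16\}+C(t-16)$. This is a capacity function, because $C$ is superadditive with slope at most 4. The first four packets are complete at time 7, and the second packet of flow 3 occupies $[16,24]$. If $P$ precedes $Q$, then $Q$ cannot start before time 32. So $Q$ must precede $P$. ∎

## V. Computations of Tags and Schedulability Tests

**Fixed-Rate Links:** At a link of fixed rate $c$, the difference $D(u)-cu$ is constant during a busy period. Ordering packets by (7) is then the same as ordering them by

$$\inf_x\{d(x)+r(x)/c\}, \tag{16}$$

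which is the latest completion time compatible with all deadlines of the packet.

For a latency-rate curve $S(t)=R[t-T]^+$ with $0<R\le c$, the infimum is approached at the first bit. For packet $n$, it equals

$$s_n+T+\frac{p_n}{c},\qquad\text{where } s_1=a_1,\quad s_n=\max\Bigl\{a_n,\ s_{n-1}+\frac{p_{n-1}}R\Bigr\}.$$

This is as simple as the VirtualClock tag $s_n+p_n/R$ [12], but the size of the current packet is divided by the link rate.

**Latency-Rate Links:** Let $C(t)=c[t-\Theta]^+$, with $T_j\ge\Theta$ for all $j$. Then (7) equals $c$ times (16), plus $\max_{u\in U(P)}\{D(u)-cu\}-c\Theta$. The link history enters only through one running maximum.

**Delay Guarantees:** Let $C(t)=ct$ and $S_j=\delta_{T_j}$, with variable sizes. Then $W_j(ct)=E_j(t-T_j)$. If $T_k<t$, the inequality for $k$ in (13) follows from the one for $k=0$. What remains is

$$\sum_jE_j(t-T_j)+\max_{k:\,T_k\ge t}\ell_k\le ct,\qquad t>\min_jT_j,$$

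where an empty maximum is zero. This recovers the EDF condition of [4].

**Latency-Rate Guarantees:** Let $C(t)=ct$, $S(t)=R[t-T]^+$, and $E(t)=b+\rho t$ for $t>0$. Assume variable sizes, $b\ge\ell$, and $0<\rho\le R\le c$. Lemma 1 gives $G(T+\sigma,r)=\min\{R\sigma+r,\ b+\rho\sigma\}$ for $\sigma>0$.

Set $\tau=y/c-T$. Then $W(y)=0$ for $\tau\le0$, and otherwise

$$W(y)=\max_{0\le r\le\min\{\ell,c\tau\}}\min\Bigl\{R\tau+\Bigl(1-\frac Rc\Bigr)r,\ \ b+\rho\tau-\frac{\rho r}c\Bigr\}.$$

The first expression is non-decreasing in $r$, and the second is decreasing. The maximum is therefore the least of three values: the first expression at the right endpoint, the second at $r=0$, and the value where the two lines cross. Thus

$$W(y)=\min\Bigl\{c\tau,\ \ R\tau+\Bigl(1-\frac Rc\Bigr)\ell,\ \ b+\rho\tau,\ \ \frac{(c-R)b+\rho c\tau}{c-R+\rho}\Bigr\}. \tag{17}$$

For unconstrained arrivals, only the first two terms appear.

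Each $W_j$ is continuous and piecewise linear, with at most four breakpoints. It suffices to check (13) at these points and at $y=\ell_1,\dots,\ell_N$, and to compare the final slopes. For $N$ such flows, the exact test takes $O(N^2)$ arithmetic operations.

As an example, take $c=1$ and three unconstrained flows with

$$(\ell_j,R_j,T_j)=(8,\tfrac12,13),\quad(4,\tfrac14,14),\quad(8,\tfrac14,44).$$

At the breakpoints $y=13,14,18,21,44,52$, the sum $\sum_jW_j(y)$ equals $0,1,9,12.75,30,44$, and its final slope is 1. It is thus bounded by $[y-8]^+$, and work-based SCED guarantees all three service curves.

Now let flow 3 send a maximum-size packet at time 0, and let flows 1 and 2 do so at time 1. The latter two packets have first-bit tags 14 and 15, and last-bit tags 30 and 31. First-bit and last-bit SCED both serve flow 1 during $[8,16]$, although flow 2 must start by time 15. The values of (16) are 22 and 19, which reverses the order.

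**Fixed Packet Sizes:** Let $\mathcal L=\{\ell\}$ and $\lambda(z)=\inf\{s\mid E(s)\ge z\}$. A trace conforms if and only if $a_n-a_m\ge\lambda((n-m+1)\ell)$ for all $m<n$. The recursion

$$a_1=0,\qquad a_n=\max_{m<n}\{a_m+\lambda((n-m+1)\ell)\}$$

minimizes all arrival times, and hence all deadlines, simultaneously. The functions $G$ and $W$ can therefore be computed from the prefixes of this one sequence.

## VI. Packet-Level Guarantees

We finally consider two guarantees that constrain only the completion times of packets.

The *last-bit guarantee* requires packet $n$ to be complete by $d(L_n)$. It is weaker than (6), and is the type of guarantee associated with VirtualClock and with packetized SCED [3].

The *first-bit guarantee* requires packet $n$ to be complete by $d(L_{n-1}^+)$. By (5) and the left-continuity of $A\otimes S$, this says that the packets completed before any time $t$ have volume at least $A\otimes S(t)$. It is thus the service curve guarantee seen by a store-and-forward receiver.

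For these two guarantees, ordinary SCED is optimal among work-conserving or causal schedulers.

**Theorem 3.** *Consider the flows and link of Sec. II. Set $r_j=0$ for the last-bit guarantee, and $r_j=\ell_j$ for the first-bit guarantee. In each case, the following are equivalent.*

*(i) For all $t\ge0$ and all $k\in\{0\}\cup\mathcal N$,*

$$\sum_{j\in\mathcal N\setminus\{k\}}G_j(t,r_j)\le[C(t)-\ell_k]^+ . \tag{18}$$

*(ii) Last-bit SCED, respectively first-bit SCED, provides the guarantee.*

*(iii) Some work-conserving or causal scheduler provides the guarantee.*

For variable sizes, Lemma 1 makes both conditions explicit. The last-bit condition is

$$\sum_{j\in\mathcal N\setminus\{k\}}E_j\otimes S_j(t)\le[C(t)-\ell_k]^+,\qquad t\ge0,\quad k\in\{0\}\cup\mathcal N. \tag{19}$$

It is implied by (1), and its case $k=0$ is the necessary condition of [1] when $C(t)=ct$. Hence (19) closes the gap between the two conditions of [1] when they are read at the packet level. Once $E_k\otimes S_k(t)\ge\ell_k$ for all flows, the case $k=0$ implies the others, and no capacity needs to be set aside for blocking.

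For the first-bit guarantee, $G_k(t,\ell_k)$ is zero for $t\le T_k$ and at least $\ell_k$ afterwards. The condition becomes

$$\sum_j\min\{E_j\otimes S_j(t)+\ell_j,\ E_j(t-T_j)\}+\max_{k:\,T_k\ge t}\ell_k\le C(t),\qquad t>\min_jT_j .$$

*Proof.* (i) ⇒ (ii). Suppose that a packet $P$ completes after its tag. Choose $t$ strictly between the tag and $f(P)$, and apply Lemma 2. Each $Q_j$ has a tag smaller than $t$, and so has a position $x$ with $d(x)<t$ and $r(x)\le r_j$. By Lemma 2(c) and (18),

$$0<\sum_{j\in J}V_j\le[C(t-u)-\ell_k]^+ .$$

Lemma 2(b) then gives $D(f(P))-D(u)\le C(t-u)$. This contradicts (10), applied to the last position of $P$.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Suppose that (18) fails for some $t$ and $k$, and let $J=\{j\ne k\mid G_j(t,r_j)>0\}$. Choose traces of volumes $V_j$ and positions $x_j$ as in the definition of $G_j(t,r_j)$, with $\ell_k+\sum_{j\in J}V_j>C(t)$.

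Either guarantee implies the hypothesis of Lemma 3, which we apply with $t_j=t$. Either guarantee also forces the last packet of flow $i$ to be complete by the shifted deadline of $x_i$. Thus $D_i(t^*)=V_i$, and (11) gives $\ell_k+\sum_{j\in J}V_j\le C(t)$, a contradiction. ∎

## VII. Conclusions

We have characterized the unbounded service curves that a work-conserving or causal scheduler can guarantee without preemption, when each flow is served in order at a link with a strict service curve. The characterization accounts for the part of each flow's packet that is sent before it is due. This raises the blocking term in (1) to $\sum_j\ell_j-\min_j\ell_j$, and leads to an optimal scheduler with deadlines measured in transmitted bits. For last-bit and first-bit guarantees on entire packets, ordinary SCED attains the corresponding exact conditions.
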